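# A Short Proof of Soundness and Completeness for the Translation of ACT-R to Constraint Handling Rules, with Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cognitive architecture ACT-R describes cognitive processes by production rules. Gall and Frühwirth translated these rules to Constraint Handling Rules (CHR). Their main theorem states that a model and its translation have the same transitions.

This paper gives a short, self-contained proof. We characterize the CHR states that are equivalent to a given ground state and then evaluate each translated rule once. This one evaluation yields both soundness and completeness. It also shows that translated states have only translated successors. Throughout, the additional information of an ACT-R state is assumed satisfiable and is taken up to logical equivalence.

We show that the printed statement needs two corrections. First, the printed translation can fail when merging the results of a rule redirects one of them to another chunk. We prove it correct when this does not happen, and one added line makes it correct for every merging operator. Second, no fixed constraint theory lets the translation handle requests with several answers in general. Our proof applies to the original axioms, and it also covers such requests if the built-in for actions commits to one answer in each step.

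**Keywords:** ACT-R, Constraint Handling Rules, operational semantics, state equivalence, soundness and completeness

## 1 Introduction

Cognitive architectures allow psychological hypotheses to be written as executable models. In *Adaptive Control of Thought – Rational (ACT-R)* [2], a model is a set of production rules that read and change a fixed collection of buffers. Gall and Frühwirth [7] defined an *abstract semantics* for such models and translated them to *Constraint Handling Rules (CHR)*, so that analysis methods for CHR can be applied to them. Their main result [7, Theorem 6.5] is the equivalence

$$\sigma\rightarrowtail\sigma' \quad\Longleftrightarrow\quad \mathit{chr}(\sigma)\mapsto\mathit{chr}(\sigma')$$

between ACT-R transitions and CHR transitions.

Their proof treats rule bodies by induction on the number of actions. It rewrites a CHR state through a long chain of equivalent forms for soundness, and reverses the chain for completeness. The underlying difficulty is that a CHR rule may be applied to any representative of an equivalence class of states.

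Our starting point is that $\mathit{chr}(\sigma)$ is ground. Every representative therefore forces the same values on the head variables of a translated rule. The guard and the body then determine the other variables one after another. Hence all applications of the rule can be evaluated at once.

The contributions are:

1. a proof of both directions by this single evaluation, using no lemma of [7] and no external theorem about CHR (Section 4),
2. the further conclusion that every successor of a translated state is again a translated state (Theorem 4.4), and
3. two corrections, concerning chunk merging and requests with several answers, with counterexamples to the uncorrected statement (Section 3.4, Examples 4.5 and 4.6).

For the translation and axioms as printed, the theorem is proved under a stability condition on merging that the original proof also uses. With the corrections, it holds for all merging operators and all non-deterministic actions. In both cases, additional information must be satisfiable and is identified up to logical equivalence.

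Sections 2 and 3 recall the semantics and the translation. Section 4 contains the proof, and Section 5 relates it to earlier work.

## 2 Abstract Semantics of ACT-R

The definitions follow [7, Sections 2–4]. We refer to chunks by their identifiers and omit the time component, which is constant. Chunk stores, models and the set $\mathbb B$ of buffers are finite.

### 2.1 Chunk Stores and States

Each type $t$ has a finite set $\tau(t)$ of slots. A *chunk store* $\Delta$ assigns to each of its identifiers $c$ a pair $\Delta(c)=(t,\mathit{val})$, where $\mathit{val}$ maps the slots in $\tau(t)$ to identifiers. In a *partial* store, slots may also point into another store.

The architecture supplies an associative *merging operator* $\circ$ with neutral element $\emptyset$ and $\Delta\subseteq\Delta\circ\Delta'$. It also supplies functions $\mathit{map}_{\Delta,\Delta'}$ that send the chunks of $\Delta$ and $\Delta'$ to chunks of $\Delta\circ\Delta'$ and fix those of $\Delta$. The other axioms of [7, Definition 3.6] are not needed.

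**Definition 2.1 (state).** A *state* is a triple $\sigma=\langle\Delta;\gamma;\upsilon\rangle$. Here $\Delta$ is a chunk store, and $\gamma$ assigns to each buffer a pair $(c,d)$ of a chunk of $\Delta$ and a delay $d\ge0$. The *additional information* $\upsilon$ is a conjunction of ground atoms.

The translation puts $\upsilon$ into the built-in store of a CHR state. CHR does not distinguish logically equivalent stores, and it identifies all states with unsatisfiable stores. We therefore need the following convention.

**Convention 2.2 (additional information).** The additional information of every state is satisfiable and is taken up to logical equivalence, both with respect to the constraint theory.

### 2.2 Operational Semantics

A *model* is a set of rules $L\Rightarrow\alpha_1,\dots,\alpha_n$. The set $L$ consists of *tests* ${=}(b,t,P)$, where $b$ is a buffer, $t$ is a type, and $P$ is a set of pairs $(s,v)$ of a slot and a constant or variable. The *actions* $\alpha_i=a_i(b_i,t_i,P_i)$ concern pairwise distinct buffers $b_i$ and use only variables of $L$.

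**Definition 2.3 (matching).** A substitution $\theta$ of constants for the variables of $L$ is a *match* in $\sigma$ if, for every test ${=}(b,t,P)\in L$, there are $c$ and $\mathit{val}$ with

$$\gamma(b)=(c,0),\qquad \Delta(c)=(t,\mathit{val}),\qquad v\theta=\mathit{val}(s)\ \text{ for all }(s,v)\in P.$$

A rule has at most one match in $\sigma$, since each variable occurs in one of these equations.

Each ground action $\alpha$ has a non-empty set $I(\alpha,\sigma)$ of *effects* [7, Definition 3.11]. An effect $e=(\Delta_e,c_e,d_e,\upsilon_e)$ consists of a partial store, a chunk $c_e$ of that store, a delay and further information. The identifiers of $\Delta_e$ are disjoint from those of $\Delta$ and from those produced by the other actions of the rule. The modifications and requests of [7] are a particular choice of $I$. We allow any choice.

**Definition 2.4 (transitions).** The relation $\rightarrowtail$ has two kinds of transitions from $\sigma=\langle\Delta;\gamma;\upsilon\rangle$.

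*Rule transition.* Let a rule have the match $\theta$, and choose effects $e_i=(\Delta_i,c_i,d_i,\upsilon_i)\in I(\alpha_i\theta,\sigma)$. Put

$$\begin{aligned}
\Delta^*&=\Delta_1\circ\dots\circ\Delta_n, & \upsilon^*&=\upsilon_1\wedge\dots\wedge\upsilon_n,\\
j_1&=c_1, & j_i&=\mathit{map}_{\Delta_1\circ\dots\circ\Delta_{i-1},\,\Delta_i}(c_i)\quad(i\ge2),\\
f_i&=\mathit{map}_{\Delta,\Delta^*}(j_i).
\end{aligned}$$

Then $\sigma\rightarrowtail\langle\Delta\circ\Delta^*;\gamma';\upsilon\wedge\upsilon^*\rangle$, where $\gamma'(b_i)=(f_i,d_i)$ and $\gamma'$ agrees with $\gamma$ elsewhere.

*No rule transition.* If $\gamma(b)=(c,d)$ with $d>0$, then $\sigma\rightarrowtail\sigma_b$, where $\sigma_b$ is $\sigma$ with this delay set to $0$.

The rule transition spells out the combination $e_1\sqcup\dots\sqcup e_n$ of [7]. The operator $\sqcup$ merges two stores, conjoins their information and passes the buffer contents through $\mathit{map}$. Evaluated from the left, as in [7, Lemma 6.1], it sends $c_i$ to $j_i$ when $e_i$ is added. From then on $j_i$ belongs to the left operand, which $\mathit{map}$ fixes.

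The order of the actions is left open in [7], in both the semantics and the translation. We use the same order on both sides. To allow all orders, include one copy of the rule for each.

## 3 Translation of ACT-R Models to Constraint Handling Rules

### 3.1 Constraint Handling Rules

As in [7], we use the equivalence-based semantics of CHR [3, 11]. A *CHR state* $\langle\mathbb G;\mathbb C;\mathbb V\rangle$ consists of a multiset $\mathbb G$ of CHR constraints (the *goal*), a conjunction $\mathbb C$ of built-in constraints (the *store*) and a finite set $\mathbb V$ of global variables.

Entailment, satisfiability and logical equivalence refer to a constraint theory $\mathcal{CT}$. We write $\exists_{-\mathbb V}$ for existential quantification of all variables outside $\mathbb V$.

**Definition 3.1 (state equivalence).** The equivalence relation $\equiv$ is generated by the following axioms.

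- **(E1)** $\langle\mathbb G;X{=}t\wedge\mathbb C;\mathbb V\rangle\equiv\langle\mathbb G[X/t];X{=}t\wedge\mathbb C;\mathbb V\rangle$.
- **(E2)** $\langle\mathbb G;\mathbb C;\mathbb V\rangle\equiv\langle\mathbb G;\mathbb C';\mathbb V\rangle$, if $\mathbb C$ and $\mathbb C'$ are equivalent after existential quantification of the variables that occur in neither $\mathbb G$ nor $\mathbb V$.
- **(E3)** $\langle\mathbb G;\mathbb C;\{X\}\cup\mathbb V\rangle\equiv\langle\mathbb G;\mathbb C;\mathbb V\rangle$, if $X$ occurs in neither $\mathbb G$ nor $\mathbb C$.
- **(E4)** $\langle\mathbb G;\mathit{false};\mathbb V\rangle\equiv\langle\mathbb G';\mathit{false};\mathbb V'\rangle$.

**Definition 3.2 (CHR transitions).** A rule $H\Leftrightarrow G\mid B_c,B_b$ has a head $H$, a guard $G$, and a body of CHR constraints $B_c$ and built-ins $B_b$. An *application* of a variant of the rule has the form

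$$\langle H\uplus\mathbb G;\,G\wedge\mathbb C;\,\mathbb V\rangle\ \mapsto\ \langle B_c\uplus\mathbb G;\,G\wedge\mathbb C\wedge B_b;\,\mathbb V\rangle ,$$

where the rule variables outside $H$ do not occur in $\mathbb G$, $\mathbb C$ or $\mathbb V$. Both sides are taken up to $\equiv$.

### 3.2 Set Normal Form

An ACT-R rule is in *set normal form* if each test ${=}(b,t,P)$ lists exactly the slots in $\tau(t)$, each once. As observed in [7, Section 5.2], this is no restriction. We include the argument.

**Lemma 3.3 (set normal form).** *A rule that has a match in some state has the same transitions as a rule in set normal form.*

*Proof.* Since the rule has a match, its tests name only slots of the tested types. Collect the equations $v=v'$ for all pairs $(s,v),(s,v')$ in a common test. Every match solves them, so they have an idempotent most general unifier $\mu$. Apply $\mu$ to both sides of the rule, and give each missing slot a fresh variable.

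A match $\theta$ of the old rule satisfies $v\mu\theta=v\theta$. It yields a match of the new rule, in which the fresh variables take their values from the state. Conversely, a match $\theta'$ of the new rule yields the match $v\mapsto v\mu\theta'$ of the old one. In both cases the instantiated actions agree. ∎

We discard rules that never match and assume that the others are in set normal form.

### 3.3 Translation of States

Sets of slot-value pairs are written as lists sorted by slot. For a finite function $g$, let $[\![g]\!]$ be the sorted list of its argument-value pairs. For a store $\Delta$, let $\mathit{chr}(\Delta)$ be the list of terms $\mathit{chunk}(c,t,[\![\mathit{val}]\!])$ with $\Delta(c)=(t,\mathit{val})$. In [7] all permutations of this list are identified, and we take the one sorted by identifier.

**Definition 3.4 (translation of states).** For $\sigma=\langle\Delta;\gamma;\upsilon\rangle$, let $\mathit{chr}(\sigma)=\langle\mathit{goal}(\sigma);\upsilon;\emptyset\rangle$, where

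$$\mathit{goal}(\sigma)=\{\mathit{delta}(\mathit{chr}(\Delta))\}\uplus\{\mathit{gamma}(b,c,d)\mid b\in\mathbb B,\ \gamma(b)=(c,d)\}.$$

### 3.4 Translation of Rules

**Built-in constraints.** The theory $\mathcal{CT}$ extends a base theory $\mathcal{CT}_0$ in which $=$ is syntactic equality and $>$ compares delays. The base theory also contains the specifications of [7, Section 5.5]:

$$\begin{aligned}
u\ \mathit{in}\ [u_1,\dots,u_m]&\ \leftrightarrow\ u=u_1\vee\dots\vee u=u_m,\\
\mathit{merge}([\mathit{chr}(\Delta_1),\dots,\mathit{chr}(\Delta_m)],Z)&\ \leftrightarrow\ Z=\mathit{chr}(\Delta_1\circ\dots\circ\Delta_m),\\
\mathit{map}(\mathit{chr}(\Delta),\mathit{chr}(\Delta'),c,Z)&\ \leftrightarrow\ Z=\mathit{map}_{\Delta,\Delta'}(c)\qquad(c\text{ in }\Delta\text{ or }\Delta').
\end{aligned}$$

The remaining built-in, $\mathit{action}$, does not occur in $\mathcal{CT}_0$. We say that $\mathcal{CT}$ *realizes* an effect $e\in I(\alpha,\sigma)$, where $\sigma=\langle\Delta;\gamma;\upsilon\rangle$, if it entails

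$$\begin{aligned}
&\mathit{action}(\alpha,\mathit{chr}(\Delta),[\![\gamma]\!],Z_1,Z_2,Z_3)\wedge\upsilon\\
&\qquad\leftrightarrow\ Z_1=\mathit{chr}(\Delta_e)\wedge Z_2=c_e\wedge Z_3=d_e\wedge\upsilon\wedge\upsilon_e .
\end{aligned}\tag{A}$$

**Definition 3.5 (readings of the action built-in).**

- In the *fixed reading*, one theory realizes all effects in all states. This is the definition in [7].
- In the *choice reading*, a step from $\mathit{chr}(\sigma)$ picks any one effect in $I(\alpha,\sigma)$ for each ground action $\alpha$. The step is taken in $\mathcal{CT}_0$ extended by (A) for the picked effects.

The fixed reading leaves room for only one outcome of each action. The choice reading describes a built-in that returns any one of its answers and commits to it. Its axioms concern pairwise distinct ground inputs of a new predicate, so every model of $\mathcal{CT}_0$ expands to a model of them. In particular, Convention 2.2 does not depend on the choice.

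**Definition 3.6 (translation of rules).** For $r=(L\Rightarrow\alpha_1,\dots,\alpha_n)$, the rule $\mathit{chr}(r)$ is $H\Leftrightarrow G\mid B_c,B_b$, where

$$\begin{aligned}
H={}&\{\mathit{delta}(D)\}\uplus\{\mathit{gamma}(b,C_b,E_b)\mid b\in\mathbb B\},\\
G={}&\textstyle\bigwedge_{{=}(b,t,P)\in L}\big(\mathit{chunk}(C_b,t,P)\ \mathit{in}\ D\ \wedge\ E_b=0\big),\\
B_c={}&\{\mathit{delta}(D')\}\uplus\{\mathit{gamma}(b_i,F_i,W_i)\mid 1\le i\le n\}\\
&\uplus\{\mathit{gamma}(b,C_b,E_b)\mid b\in\mathbb B\setminus\{b_1,\dots,b_n\}\},\\
B_b={}&\textstyle\bigwedge_{i}\mathit{action}(\alpha_i,D,\Gamma,D_i,N_i,W_i)\\
&\wedge\ \mathit{merge}([D_1,\dots,D_n],D^*)\wedge\mathit{merge}([D,D^*],D')\\
&\wedge\ \textstyle\bigwedge_{i\ge2}\big(\mathit{merge}([D_1,\dots,D_{i-1}],S_i)\wedge\mathit{map}(S_i,D_i,N_i,J_i)\big)\qquad(\dagger)\\
&\wedge\ \textstyle\bigwedge_{i}\mathit{map}(D,D^*,J_i,F_i).
\end{aligned}$$

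Here $J_1$ stands for $N_1$. The sorted list $\Gamma=[(b,(C_b,E_b)):b\in\mathbb B]$ is the pattern $\mathit{cogstate}(\mathbb B)$ of [7], with its intended link to the head variables made explicit.

Line $(\dagger)$ is our addition. The *printed translation* of [7] omits it and has $N_i$ in place of every $J_i$. We call a model *stable* if $j_i=c_i$ always holds in Definition 2.4. For example, every model is stable when merging is union and $\mathit{map}$ is the identity.

### 3.5 No Rule Transition

The program $\mathit{chr}(M)$ of a model $M$ consists of the rules $\mathit{chr}(r)$ for $r\in M$, together with

$$\mathit{no}\ @\ \mathit{gamma}(B,C,E)\Leftrightarrow E>0\mid\mathit{gamma}(B,C,0).$$

## 4 Soundness and Completeness of the Translation

We first describe all representatives of a ground state. This is the only place where (E1)–(E4) are used. For goals $\mathbb G$ and $\mathbb F$, we say that $\mathbb C$ *entails* $\mathbb G=\mathbb F$ if the goals can be listed as $p_1(\bar t_1),\dots,p_m(\bar t_m)$ and $p_1(\bar u_1),\dots,p_m(\bar u_m)$ such that $\mathbb C$ entails every equation $\bar t_k=\bar u_k$.

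**Lemma 4.1 (representatives of a ground state).** *Let $\mathbb F$ be a ground goal, and let $\upsilon$ be ground and satisfiable. Then $\langle\mathbb G;\mathbb C;\mathbb V\rangle\equiv\langle\mathbb F;\upsilon;\emptyset\rangle$ if and only if*

- **(a)** *$\mathbb C$ entails $\mathbb G=\mathbb F$, and*
- **(b)** *$\exists_{-\mathbb V}\mathbb C$ is equivalent to $\upsilon$.*

*In particular, such a store $\mathbb C$ is satisfiable and entails $\upsilon$.*

*Proof.* The state $\langle\mathbb F;\upsilon;\emptyset\rangle$ satisfies (a) and (b). Each axiom preserves this property in both directions:

- In (E1), the store is unchanged and entails that the two goals are equal.
- For (E2), neither condition changes when variables outside $\mathbb G$ and $\mathbb V$ are existentially quantified in $\mathbb C$.
- (E3) affects neither condition.
- In (E4), both sides violate (b).

Conversely, assume (a) and (b). Use the listings in (a) to write $\mathbb G=\mathbb P(\bar t)$ and $\mathbb F=\mathbb P(\bar u)$, where $\mathbb P(\bar Z)$ has a distinct fresh variable in each argument position. Then

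$$\begin{aligned}
\langle\mathbb G;\mathbb C;\mathbb V\rangle
&\equiv\langle\mathbb P(\bar Z);\bar Z{=}\bar t\wedge\mathbb C;\mathbb V\rangle&&\text{by (E2), (E1)}\\
&\equiv\langle\mathbb P(\bar Z);\bar Z{=}\bar u\wedge\mathbb C;\mathbb V\rangle&&\text{by (E2) with (a)}\\
&\equiv\langle\mathbb F;\upsilon;\emptyset\rangle&&\text{by (E1), (E2) with (b), (E3).}\qquad∎
\end{aligned}$$

The next lemma evaluates a translated rule on an arbitrary representative.

**Lemma 4.2 (rule applications).** *Let $r$ be a rule of a model $M$, and let $\sigma=\langle\Delta;\gamma;\upsilon\rangle$ be a state.*

1. *The rule $\mathit{chr}(r)$ is applicable to $\mathit{chr}(\sigma)$ if and only if $r$ has a match in $\sigma$.*
2. *Suppose that $r$ takes $\sigma$ to $\sigma'$ with effects $e_1,\dots,e_n$, and that $\mathcal{CT}$ realizes these effects. Then every application of $\mathit{chr}(r)$ to $\mathit{chr}(\sigma)$ yields $\mathit{chr}(\sigma')$.*

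*If $M$ is stable, the same holds for the printed translation.*

*Proof.* Divide the variables of $\mathit{chr}(r)$ into the head variables $\bar X$, the variables $\bar V$ of $L$, and the remaining variables $\bar Y$. Let $\bar x$ be the values of $\bar X$ that turn $H$ into $\mathit{goal}(\sigma)$.

*The guard.* Assume $\bar X=\bar x$, and consider a test ${=}(b,t,P)$ with $\gamma(b)=(c,d)$ and $\Delta(c)=(t',\mathit{val})$. Exactly one entry of $\mathit{chr}(\Delta)$ has the identifier $c$. So the conjunct of $G$ for this test says that $d=0$, $t=t'$ and $P=[\![\mathit{val}]\!]$. When $t=t'$, both lists enumerate $\tau(t)$ in the same order, and the last equation says that $v=\mathit{val}(s)$ for all $(s,v)\in P$. These are the conditions of Definition 2.3. Hence

$$\text{given }\bar X=\bar x,\quad G\text{ is equivalent to }
\begin{cases}\bar V=\bar V\theta&\text{if $r$ has the match $\theta$,}\\ \mathit{false}&\text{if $r$ has no match.}\end{cases}\tag{G}$$

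*Applicability.* If $r$ has a match, then $\langle H;G\wedge\bar X{=}\bar x\wedge\upsilon;\emptyset\rangle\equiv\mathit{chr}(\sigma)$ by (G) and Lemma 4.1. Thus $\mathit{chr}(r)$ is applicable.

Now take any application. It starts from some $\langle H\uplus\mathbb G;K;\mathbb V\rangle\equiv\mathit{chr}(\sigma)$ with $K=G\wedge\mathbb C$. By Lemma 4.1, $K$ is satisfiable and entails $\upsilon$ and $H\uplus\mathbb G=\mathit{goal}(\sigma)$. Counting constraints gives $\mathbb G=\emptyset$. A satisfiable store cannot equate distinct buffer names, so $K$ entails $\bar X=\bar x$. By (G), $r$ has a match $\theta$, and

$$K\ \text{ entails }\ \bar X=\bar x\ \wedge\ \bar V=\bar V\theta\ \wedge\ \upsilon.\tag{K}$$

This proves (1).

*The body.* Assume $K$ and read $B_b$ from left to right. The inputs of each built-in are fixed by (K) and the preceding built-ins. By its specification, each built-in can therefore be replaced as follows.

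| Built-in | Equivalent formula |
|---|---|
| $i$-th $\mathit{action}$ | $D_i=\mathit{chr}(\Delta_i)\wedge N_i=c_i\wedge W_i=d_i\wedge\upsilon_i$ |
| next two $\mathit{merge}$ constraints | $D^*=\mathit{chr}(\Delta^*)\wedge D'=\mathit{chr}(\Delta\circ\Delta^*)$ |
| conjunct $i$ of $(\dagger)$ | $S_i=\mathit{chr}(\Delta_1\circ\dots\circ\Delta_{i-1})\wedge J_i=j_i$ |
| $i$-th final $\mathit{map}$ | $F_i=f_i$ |

For the printed translation the third row is absent, and stability gives $N_i=j_i$ instead. In either case there are ground terms $\bar y$ such that

$$K\wedge B_b\ \text{ is equivalent to }\ K\wedge\bar Y{=}\bar y\wedge\upsilon^* .$$

The result of the application is $\langle B_c;K\wedge B_b;\mathbb V\rangle$. Substituting $\bar x$ and $\bar y$ into $B_c$ gives $\mathit{goal}(\sigma')$, so condition (a) holds for $\mathit{chr}(\sigma')$. The variables $\bar Y$ occur in neither $K$ nor $\mathbb V$, so

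$$\exists_{-\mathbb V}(K\wedge B_b)\ \leftrightarrow\ (\exists_{-\mathbb V}K)\wedge\upsilon^*\ \leftrightarrow\ \upsilon\wedge\upsilon^* .$$

This is condition (b), and Lemma 4.1 proves (2). ∎

The second kind of transition needs only Lemma 4.1.

**Lemma 4.3 (no rule transition).** *Up to $\equiv$, the results of applying the rule $\mathit{no}$ to $\mathit{chr}(\sigma)$ are exactly the states $\mathit{chr}(\sigma_b)$ for the buffers $b$ with positive delay.*

*Proof.* An application starts from some $\langle\{\mathit{gamma}(B,C,E)\}\uplus\mathbb G;K;\mathbb V\rangle\equiv\mathit{chr}(\sigma)$, where $K$ contains $E>0$. By (a), we can write $\mathit{goal}(\sigma)=\{\mathit{gamma}(b,c,d)\}\uplus\mathbb F$ such that $K$ entails $(B,C,E)=(b,c,d)$ and $\mathbb G=\mathbb F$. Since $K$ is satisfiable, $d>0$. The application keeps $K$ and replaces the head by $\mathit{gamma}(B,C,0)$. Its result therefore satisfies (a) and (b) for $\mathit{chr}(\sigma_b)$.

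Every buffer $b$ with $\gamma(b)=(c,d)$ and $d>0$ arises in this way. Take $\mathbb G=\mathbb F$, $\mathbb V=\emptyset$ and $K=(E{>}0\wedge B{=}b\wedge C{=}c\wedge E{=}d\wedge\upsilon)$, and apply Lemma 4.1. ∎

**Theorem 4.4 (soundness and completeness).** *Assume Convention 2.2 and either reading of the action built-in. Let $M$ be any model, translated by Definition 3.6, or a stable model, translated as printed in [7]. Then for all states $\sigma$ and $\sigma'$,*

$$\sigma\rightarrowtail\sigma'\ \text{ in }M\quad\Longleftrightarrow\quad\mathit{chr}(\sigma)\mapsto\mathit{chr}(\sigma')\ \text{ in }\mathit{chr}(M).$$

*Moreover, whenever $\mathit{chr}(\sigma)\mapsto\rho$, there is a transition $\sigma\rightarrowtail\sigma''$ with $\rho\equiv\mathit{chr}(\sigma'')$.*

*Proof.* Let $\sigma\rightarrowtail\sigma'$. If this is a rule transition, each reading provides a theory that realizes its effects, and Lemma 4.2 gives $\mathit{chr}(\sigma)\mapsto\mathit{chr}(\sigma')$. Otherwise Lemma 4.3 gives it.

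Next let $\mathit{chr}(\sigma)\mapsto\rho$. If the step applies $\mathit{chr}(r)$, then $r$ has a match by Lemma 4.2(1). Effect sets are non-empty, so in either reading the theory of the step realizes an effect of each action. These effects define a transition $\sigma\rightarrowtail\sigma''$, and Lemma 4.2(2) gives $\rho\equiv\mathit{chr}(\sigma'')$. If the step applies $\mathit{no}$, Lemma 4.3 gives the same conclusion.

Finally, suppose $\rho=\mathit{chr}(\sigma')$, so that $\mathit{chr}(\sigma')\equiv\mathit{chr}(\sigma'')$. By (b), the two states have equivalent additional information. By (a), a satisfiable store equates their ground goals, so the goals are identical. The goal determines $\Delta$ and $\gamma$, and hence $\sigma'=\sigma''$. ∎

Two examples show why the corrections are needed. They play no part in the proof.

**Example 4.5 (the printed translation without stability).** Let $\circ$ be union. Let $\mathit{map}_{\Delta,\Delta'}$ send a chunk of $\Delta'\setminus\Delta$ to the first chunk of $\Delta$ with the same type and slot values, if there is one, and let it fix all other chunks. This is permitted by [7, Definition 3.6].

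Consider a rule with two modifications that create chunks $c_1\ne c_2$ with the same content, which does not occur in the old store. Then $j_2=c_1$, so after the ACT-R transition both buffers hold $c_1$. The printed translation applies only $\mathit{map}_{\Delta,\Delta^*}$ and leaves $c_2$ in the second buffer. It therefore does not simulate this transition.

**Example 4.6 (several answers under a fixed theory).** Let $M$ have one rule, whose only action is a request. Let $\sigma$ be a matching state with all delays $0$, in which two answers lead to successors with different goals. Fix any theory that extends $\mathcal{CT}_0$ and satisfies Convention 2.2, whatever it says about $\mathit{action}$.

Statement (K) still holds, since its proof does not use $\mathit{action}$. Let $B_c^\circ,B_b^\circ$ be the body after substituting $\bar x$ and $\theta$. If an application yields $\mathit{chr}(\sigma')$, then by Lemma 4.1 the formula $K\wedge B_b^\circ$ is satisfiable and entails $B_c^\circ=\mathit{goal}(\sigma')$.

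The instantiated body shares no variable with $K$, so we may replace $K$ by its existential closure $\upsilon$. Thus $\upsilon\wedge B_b^\circ$ determines $\mathit{goal}(\sigma')$, independently of the application. At most one of the two ACT-R transitions is simulated.

## 5 Related Work

### 5.1 The Proof of Gall and Frühwirth

The semantics, the translation, the normal form and the theorem are due to Gall and Frühwirth [7]. They build on their earlier papers [5, 6] and on the formalization of Albrecht and Westphal [1]. Our comparisons and corrections refer to the arXiv version of February 2017. We have not checked them against the proof text of the journal version, and we know of no independent proof.

The argument above is simpler in three respects.

- **Rule bodies.** Lemma 6.1 of [7] is an induction that splits and reassociates merges and introduces auxiliary stores and identifiers. Here the body is read once from left to right, which gives the table in Lemma 4.2.
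- **State equivalence.** Lemma 6.2 of [7] rewrites the translated state through nine displayed forms. Here all reasoning about $\equiv$ is confined to Lemma 4.1, which does not mention ACT-R.
- **Completeness.** Lemma 6.4 of [7] reverses the rewriting and reconstructs an ACT-R step. Here no second calculation is needed, because Lemma 4.2 already covers every application.

Stability enters the original proof at the end of the induction step of Lemma 6.1. There the identifiers returned by the actions are taken to be those in the combined effect.

The confluence test in [8] needs translated states to be closed under CHR transitions, and derives this from the embedding theorem [8, Lemma 1]. The completeness lemma of [7], however, assumes that the successor is a translated state. The last clause of Theorem 4.4 supplies this closure under the theorem's assumptions.

### 5.2 Other Work

State equivalence was axiomatized by Raiser, Betz and Frühwirth [11], who also gave a general criterion for it (see also [3, Theorem 2.10]). Lemma 4.1 is essentially the case of their criterion in which one state is ground. We proved it directly to keep the argument self-contained. Raiser and Frühwirth [12] use state equivalence in their embedding of graph transformation systems in CHR.

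Obtaining a backward simulation from a forward simulation and determinism of the target is a standard technique in compiler verification [10]. Lemma 4.2 applies this idea to each rule and each choice of effects.

Christiansen and Kirkeby [4] study CHR with non-logical built-ins, and our choice reading is in that spirit. Langenfeld, Westphal and Podelski [9] analyze ACT-R models through a different translation, to timed automata.

## 6 Conclusion

Soundness and completeness of the translation follow from a description of the representatives of a ground CHR state and one evaluation of each rule. Under Convention 2.2, this proves the theorem for the printed translation of stable models and, with one added line, for all models. Under the choice reading, the same proof covers requests with several answers.

Example 4.6 shows that this last kind of non-determinism is invisible to the translated rules under a fixed constraint theory. A natural next step is to express the choice of an answer by CHR rules, so that confluence analysis can take it into account.
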